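\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\hN}{\hat{\mathcal{N}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\NW}{\hat f_{\mathrm{NW}}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Landweber regularisation matches the Gaussian Nadaraya--Watson estimator up to logarithmic factors in fixed dimension}
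\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularisation in a reproducing kernel Hilbert space was recently reported to match the Nadaraya--Watson estimator in simulations. We compare the two risks distribution by distribution, for $n$ i.i.d.\ observations in a fixed dimension $d$, with an arbitrary law of the covariates and no smoothness assumption. Consider regression with bounded responses and a noise variance bounded below. Whatever the bandwidth of the Gaussian Nadaraya--Watson estimator, $n$ Landweber iterations with an explicitly rescaled Gaussian kernel have at most $C(\log^5n/\log\log n)^{d/2}$ times its risk. For bounded conditional densities on $[0,1]$, with exact integration over the response, the same holds with one more logarithm. In regression, the factor has the optimal order: with at most $n$ iterations, no translation-invariant kernel with a monotone spectral density does better in the worst case, and Mat\'ern kernels lose a power of $n$. In the other direction, the Nadaraya--Watson estimator can lose a power of $n$.
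\end{abstract}

\section{Introduction}

This paper compares the two classical ways of building an estimator from a kernel. The Nadaraya--Watson estimator (NW) uses the kernel to average nearby responses \cite{Nadaraya,Watson}, and it applies to conditional density estimation (CDE) as well as to regression \cite{Hyndman}. The general regularisation scheme (GRS) uses the kernel to define an integral operator, which it inverts approximately, for instance by an early-stopped Landweber iteration \cite{Bauer,Yao}. Germain \cite{Germain} recently extended GRS to CDE. His main empirical finding is that, with Gaussian kernels and tuned bandwidths, the Landweber estimator is about as accurate as NW, or more accurate, in the models that he tried. His convergence rates assume a fixed kernel and a source condition, which for a Gaussian kernel forces the function being estimated to be analytic. They do not tell us whether there are distributions on which NW is far ahead.

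There is reason to expect such distributions. NW divides by an estimate of the density of the covariates, and so treats dense and sparse regions alike. The Landweber iteration has one stopping time for the whole space, and by the time it has fitted the sparse regions it may have overfitted the dense ones. Existing results do not measure this effect. Equivalent kernels \cite{Silverman,Sollich} describe regularised estimators as local smoothers, but asymptotically and for regular designs. Regularisation with Gaussian kernels is nearly minimax over smoothness classes, also for designs of low intrinsic dimension \cite{Eberts,Hamm}, but NW can be much better at a given distribution than the minimax rate suggests. Comparisons at each distribution have been obtained among ridge regression, principal component regression, gradient descent and conjugate gradients \cite{Dhillon,Ali,Hucker,Wu,Kim}. All these methods are diagonal in the same eigenbasis, which NW is not. We know of no such comparison between GRS and NW.

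In this work, we determine how much can be lost by using the Landweber iteration in place of NW. For i.i.d.\ data in a fixed dimension $d$, bounded responses, non-degenerate noise and at most $n$ iterations, the worst ratio of the optimally tuned regression risks is of exact order
\[
\Lambda_n=\left(\frac{(\log n)^5}{\log\log n}\right)^{d/2}.
\]
This order is the product of two effects. With $L=\log n$ and a unit bandwidth, NW can produce transitions of width $L^{-1/2}$, and reproducing them to polynomial accuracy requires frequencies up to $L^{3/2}$. Moreover, when the density of the covariates is steep, one degree of freedom of NW can cover a region of radius $L/\sqrt{\log L}$. We show that neither effect can be larger, and that they can occur together.

The main new ingredients are a deterministic inequality between the size of a point set and the sum of its squared NW weights, and a distribution that is hard for a whole class of kernels at once. We also use several known ideas: leave-one-out bounds at regularisation level $1/n$, as in \cite{Mourtada} for ridge regression; Stone's covering by cones \cite{Stone}; an ascent on the sample in the spirit of mean shift \cite{Fukunaga}; the Taylor basis of the Gaussian kernel \cite{SHS}; and the approximation of analytic functions by frequency truncation, as in \cite{vdV}. That smooth kernels fit fine details slowly was stressed in \cite{Belkin}.

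Section~\ref{sec framework} sets up regression and CDE in a common notation and defines the estimators. Section~\ref{sec comparison} states the upper and lower bounds. Two further examples are given in Appendix~\ref{sec supp}, and the proofs in Appendix~\ref{sec proof}.

In summary, under the boundedness and noise assumptions of Section~\ref{sec framework}, we (i) bound the Landweber risk by $C\Lambda_n$ times the NW risk in regression, and by $C\Lambda_n\log n$ times the NW risk in CDE, for every law of the covariates, and (ii) prove that $\Lambda_n$ is unavoidable in regression with at most $n$ iterations, for every kernel with a monotone spectral density.

\section{The two estimators}
\label{sec framework}

\subsection{A common framework for regression and CDE}

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d.\ copies of $(X,Y)$, with $n\geq21$. The law $\mu$ of $X$ is an arbitrary probability measure on $\R^d$. We fix $B\geq1$ and work in one of two settings.
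\begin{enumerate}
\item[(R)] We have $|Y|\leq1$ and $\Var(Y|X)\geq1/B$. The target is $f_*(x)=\E[Y|X=x]$. We set $\YY=\HH_Y=\R$, $\phi(y)=y$, $v=1$ and $\iota=0$.
\item[(C)] We have $Y\in[0,1]$, and the target $f_*(x)=q_{Y|X=x}$ is a conditional density bounded by $B$. For an output bandwidth $h_Y\in(0,1]$, let
\[
k_Y(y,y')=\frac{1}{h_Y\sqrt{2\pi}}\exp\left(-\frac{(y-y')^2}{2h_Y^2}\right)
\]
and let $\HH_Y$ be its reproducing kernel Hilbert space (RKHS) on $[0,1]$. We set $\YY=L^2[0,1]$, $\phi(y)=k_Y(\cdot,y)$, $v=1/h_Y$ and $\iota=1$.
\end{enumerate}
Some lower bound on the noise is needed in (R), since NW has zero risk when $Y$ is constant. In both settings, $f_*$ maps $\R^d$ to $\YY$ and the risk of an estimator is
\[
\Risk(\hat f)=\E\|\hat f-f_*\|_Z^2,\qquad\text{where}\quad\|f\|_Z^2=\int\|f(x)\|_\YY^2\,\mu(\mathrm dx).
\]
The letters $c$ and $C$ denote positive constants that depend only on $d$ and $B$ and may change from line to line. We write $\Ball(x,r)$ for a closed Euclidean ball and $\one=(1,\ldots,1)$.

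\subsection{Kernel estimators}

For a vector of input bandwidths $h\in(0,\infty)^d$, let $k_h(x,x')=\exp(-\sum_l(x_l-x_l')^2/(2h_l^2))$. NW is
\[
\NW(x)=\frac{\sum_{i=1}^nk_h(x,X_i)\phi(Y_i)}{\sum_{i=1}^nk_h(x,X_i)}.
\]

Now let $k_X$ be a continuous positive semidefinite kernel on $\R^d$ with $k_X(x,x)\leq1$ and RKHS $\HH_X$, and let $\HH=\HH_X\otimes\HH_Y$. Under (C), this is the RKHS of the product kernel $k_Xk_Y$. Let $E_x:\HH\to\YY$ be the evaluation $f\mapsto f(x)$. The integral operator of $k_Y$ has norm at most one, so in both settings
\begin{equation}
\label{eq basic}
\|\cdot\|_\YY\leq\|\cdot\|_{\HH_Y},\qquad\|\phi(Y)\|_{\HH_Y}^2\leq v,\qquad\|E_x\|\leq1,\qquad\Tr(E_x^*E_x)\leq v.
\end{equation}
Define
\[
\hat\LS=\frac1n\sum_{i=1}^nE_{X_i}^*E_{X_i}\qquad\text{and}\qquad\hat b=\frac1n\sum_{i=1}^nk_X(\cdot,X_i)\phi(Y_i).
\]
The Landweber iteration with step size $\delta\in(0,1]$ is $\hat f_0=0$, $\hat f_{t+1}=\hat f_t+\delta(\hat b-\hat\LS\hat f_t)$. Equivalently,
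\begin{equation}
\label{eq estimator}
\hat f_t=g_t(\hat\LS)\hat b,\qquad g_t(\sigma)=\delta\sum_{j=0}^{t-1}(1-\delta\sigma)^j.
\end{equation}
Under (C), this is the estimator of \cite{Germain} with a constant step, a zero initial function and an auxiliary variable uniform on $[0,1]$, in which the average over simulated auxiliary points is replaced by its limit, a one-dimensional integral.

\section{Comparison of the risks}
\label{sec comparison}

\subsection{Upper bound}

For a parameter $L\geq3$, we set
\[
\rho=\frac{L}{\sqrt{\log L}}\qquad\text{and}\qquad\Lambda(L)=(\rho L^{3/2})^d,
\]
so that $\rho\geq\sqrt L$ and $\Lambda_n=\Lambda(\log n)$. The main theorem rests on four lemmas, all proved in Appendix~\ref{sec proof}. They involve one more independent observation $(X_0,Y_0)$ and the empirical effective dimension
\[
\hN=\Tr\left[A(A+1/n)^{-1}\right],\qquad A=\frac1n\sum_{i=0}^nE_{X_i}^*E_{X_i}.
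\]

\begin{lemma}
\label{lem oracle}
Let $t=\lfloor n/\delta\rfloor$. Under (R) or (C), it holds for every $f\in\HH$ that
\[
\Risk(\hat f_t)\leq C\left(\|f-f_*\|_Z^2+\frac{\|f\|_\HH^2+\E\hN}{n}\right).
\]
\end{lemma}

The second lemma is deterministic. Given points $x_0,\ldots,x_n\in\R^d$, not necessarily distinct, define the leave-one-out NW weights with unit bandwidth and their sum of squares by
\[
D_i=\sum_{j\neq i}e^{-|x_i-x_j|^2/2},\qquad w_{ij}=\frac{e^{-|x_i-x_j|^2/2}}{D_i}\quad(j\neq i),\qquad W=\sum_i\sum_{j\neq i}w_{ij}^2.
\]
Let $r_i=\min_{j\neq i}|x_i-x_j|$, and call $\II=\{i:r_i\geq1\}$ the set of isolated points. Partition $\R^d$ into a grid of cubes of side $\rho$, and let $N$ be the number of cubes that contain a non-isolated point.

\begin{lemma}
\label{lem geometry}
For every $L\geq3$ and all $x_0,\ldots,x_n\in\R^d$,
\[
N\leq C(W+ne^{-L})\qquad\text{and}\qquad|\II|\leq C\rho^d(W+ne^{-L}).
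\]
\end{lemma}

In the last two lemmas, (R) or (C) holds, NW has bandwidth $h=\one$, the kernel $k_X$ is Gaussian with bandwidth $\one/(8\sqrt d\,L)$, and $W$ is computed from $X_0,\ldots,X_n$.

\begin{lemma}
\label{lem dimension}
It holds that $\hN\leq CvL^\iota\Lambda(L)(W+ne^{-L})$.
\end{lemma}

\begin{lemma}
\label{lem approx}
There exists $\tilde f\in\HH$, depending on $(X_i,Y_i)_{i=1}^n$, such that
\[
\E\|\tilde f-\NW\|_Z^2+\frac{\E\|\tilde f\|_\HH^2}{n}\leq Cv\Lambda(L)\left(\frac{\E W}{n}+e^{-L}\right).
\]
\end{lemma}

The variance of NW is at least $cv\,\E W/n$, which leads to the main result.

\begin{theorem}
\label{theo upper}
Consider Setting (R) or (C). Let $\NW$ have any bandwidth $h\in(0,\infty)^d$, and let $L\geq3$ and $\delta\in(0,1]$. Let $\hat f_t$ be defined by \eqref{eq estimator} with $t=\lfloor n/\delta\rfloor$, the Gaussian kernel $k_X$ of bandwidth $h/(8\sqrt d\,L)$ and, under (C), the same $h_Y$ as NW. Then
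\[
\Risk(\hat f_t)\leq CL^\iota\Lambda(L)\left(\Risk(\NW)+ve^{-L}\right).
\]
In particular, the choice $L=\log n$ gives
\[
\Risk(\hat f_t)\leq C\Lambda_n\,\Risk(\NW)\quad\text{under (R)},\qquad\Risk(\hat f_t)\leq C\Lambda_n\log n\;\Risk(\NW)\quad\text{under (C)}.
\]
The constant $C$ depends only on $d$ and $B$.
\end{theorem}

\begin{remark}
Under (R), write $R=\Risk(\NW)$ and take $L=\max\{3,\log(1/R)\}$. With this oracle choice, $\Risk(\hat f_t)\leq CR\Lambda(L)$, a bound in which $n$ no longer appears. Hence consistency of NW, however slow, implies consistency of a suitably tuned Landweber estimator.
\end{remark}

\begin{remark}
Under (R), the bandwidth can be selected from the data. Take a set $\mathcal G$ of at most $n^d$ bandwidth vectors, truncate the corresponding Landweber estimators (with $L=\log n$) to $[-1,1]$, and select one by least squares on $n$ new observations. By Theorem~7.1 in \cite{Gyorfi}, the selected estimator has at most twice the smallest risk of the candidates, plus $C(1+\log|\mathcal G|)/n$. Since $\Risk(\NW)\geq c/n$, its risk is at most $C\Lambda_n\min_{h\in\mathcal G}\Risk(\NW)$.
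\end{remark}

\subsection{Lower bound}

One might hope to reduce $\Lambda_n$ with a better bandwidth, an earlier stopping time or another kernel. We rule this out for the following class.

\begin{definition}
A kernel has a monotone spectral density if $k_X(x,x')=\int e^{\mathrm i\langle\omega,x-x'\rangle}S(\omega)\,\mathrm d\omega$, where $S\geq0$, $\int S\leq1$, and $S(\omega)\geq S(\omega')$ whenever $|\omega_l|\leq|\omega_l'|$ for all $l$.
\end{definition}

This class contains the Gaussian kernels $k_h$, the Mat\'ern kernels
\begin{equation}
\label{eq matern}
S(\omega)\propto\Big(1+\sum_lh_l^2\omega_l^2\Big)^{-\beta},\qquad\beta>d/2,
\end{equation}
and all their mixtures. The Laplace kernel corresponds to $\beta=(d+1)/2$.

\begin{theorem}
\label{theo lower}
For every $d\geq1$ and all $n\geq n_0(d)$, there is a distribution satisfying (R) with $B=4$ for which the following holds.
\begin{enumerate}
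\item NW with $h=\one$ satisfies $\Risk(\NW)\leq C/n$.
\item For every kernel with a monotone spectral density, every $\delta\in(0,1]$ and every $t\leq n/\delta$, we have $\Risk(\hat f_t)\geq c\Lambda_n/n$.
\item If the kernel in part 2 is of the form \eqref{eq matern}, with any bandwidths, then $\Risk(\hat f_t)\geq n^{-1+d/(32\beta)}$.
\end{enumerate}
\end{theorem}

The restriction $\delta t\leq n$ says that the regularisation parameter $1/(\delta t)$ is at least $1/n$. Theorems~\ref{theo upper} and~\ref{theo lower} together give the worst-case ratio.

\begin{corollary}
Let $B\geq4$. Let $\Risk^*_{\mathrm{NW}}$ be the infimum of $\Risk(\NW)$ over $h$, and let $\Risk^*_{\mathrm{GRS}}$ be the infimum of $\Risk(\hat f_t)$ over the Gaussian kernels $k_h$, $\delta\in(0,1]$ and $t\leq n/\delta$. For $n\geq n_0(d)$,
\[
c\Lambda_n\leq\sup\frac{\Risk^*_{\mathrm{GRS}}}{\Risk^*_{\mathrm{NW}}}\leq C\Lambda_n,
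\]
where the supremum is over all distributions satisfying (R). The same bounds hold if $\Risk^*_{\mathrm{GRS}}$ is optimised over all kernels with a monotone spectral density.
\end{corollary}

\begin{remark}
The comparison goes in one direction only. In Appendix~\ref{sec converse}, NW loses a factor $n^{1/4-o(1)}$ at every bandwidth. The dimension also matters. In Appendix~\ref{sec highdim}, $d$ is of order $\log n$, NW has risk $O(1/n)$, and the Landweber estimator with $\delta t\leq n$ is inconsistent for every isotropic Gaussian kernel.
\end{remark}

\section{Conclusion}

In fixed dimension and under (R) or (C), the Gaussian Landweber estimator inherits every risk bound of the Gaussian NW estimator up to logarithmic factors. This gives a distribution-free form of the empirical comparison in \cite{Germain}. The Gaussian kernel matters here: in regression with at most $n$ iterations, it attains the smallest worst-case order among kernels with a monotone spectral density, whereas Mat\'ern kernels lose a power of $n$.

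We have not tracked the constants, so the results concern orders of magnitude and do not predict the ranking in small samples. We prove no lower bound for CDE, and the factor $\Lambda_n\log n$ may not be optimal there. Exact line search, a small number of auxiliary points and dependent observations, which all appear in the experiments of \cite{Germain}, are not covered.

\appendix

\section{Supplementary material}
\label{sec supp}

In both examples, $Y=f_*(X)\pm1/2$ with an independent fair sign, so that (R) holds with $B=4$.

\subsection{NW can lose a power of $n$}
\label{sec converse}

This is the classical boundary bias of NW. Let $d=1$, let $X$ be uniform on $[0,1]$ and let $f_*=k_1(\cdot,2)/2$. For $k_X=k_1$, the bound \eqref{eq box} below with $J=\log(n+1)$ gives $\hN\leq C\log n$. Lemma~\ref{lem oracle} with $f=f_*$ then yields $\Risk(\hat f_t)\leq C\log n/n$.

Consider NW with $h\leq n^{-1/4}$ and take $L=\log n$. The points $X_i/h$ occupy on average at least $c\min\{n,1/(\rho h)\}$ grid intervals of length $\rho$. By Lemma~\ref{lem geometry}, they occupy at most $N+|\II|\leq C\rho(W+1)$ of them. Equation~\eqref{eq NWvar} below gives $\Risk(\NW)\geq n^{-3/4-o(1)}$.

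Now let $h>n^{-1/4}$, $h_0=\min\{h,1\}$ and $x\in[0,ah_0]$ for a small constant $a$. For large $n$, with probability at least $1/2$, the interval $[h_0/2,h_0]$ contains at least $nh_0/4$ points and $\sum_ik_h(x,X_i)\leq Cnh_0$. This interval then carries a share at least $c$ of the weights at $x$. The slope of $f_*$ on $[0,1]$ lies between two positive constants, so the conditional bias at $x$ is at least $ch_0$ if $a$ is small enough. Hence $\Risk(\NW)\geq ch_0^3\geq cn^{-3/4}$.

\subsection{Growing dimension}
\label{sec highdim}

Let $d=1+\lceil96\log n\rceil$ and $X=(s,b\zeta)$, where $s$, $b$ and $\zeta$ are independent and uniform on $\{\pm1\}$, $\{0,1\}$ and $\{\pm n\}^{d-1}$. Let $f_*(X)=s/2$ and $a=|\zeta|^2=n^2(d-1)$. For an independent copy $\zeta'$, Hoeffding's inequality shows that $|\zeta-\zeta'|^2\leq3a/2$ has probability at most $n^{-3}$. With probability $1-O(n^{-2})$, the sample points nearest to a test point $(s,b\zeta)$ are therefore the copies of $(s,0)$, and there are at least $n/8$ of them. So NW with a small enough isotropic bandwidth has risk $O(1/n)$.

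Take $k_X(x,x')=e^{-\theta|x-x'|^2}$ with any $\theta>0$. The squared distance between the kernel mean embeddings of the laws of $(1,\zeta)$ and $(-1,\zeta)$ is
\[
2(1-e^{-4\theta})\,\E e^{-\theta|\zeta-\zeta'|^2}\leq8\theta e^{-\theta a}+2n^{-3}=O(n^{-2}),
\]
uniformly in $\theta$. Since $\sigma g_t(\sigma)^2\leq\delta t$, we have $\|\hat f_t\|_\HH^2\leq n$ when $\delta t\leq n$. The means of $\hat f_t$ under the two laws thus differ by $O(n^{-1/2})$, while those of $f_*$ differ by one. Each law has weight $1/4$ in $\mu$, so $\Risk(\hat f_t)\geq1/8-o(1)$.

\section{Proofs}
\label{sec proof}

We write $\mathcal Fu(\omega)=\int u(x)e^{-\mathrm i\langle\omega,x\rangle}\mathrm dx$ for the Fourier transform.

\begin{proof}[Proof of Lemma \ref{lem oracle}]
Let $E_i=E_{X_i}$, $\xi_i=k_X(\cdot,X_i)\phi(Y_i)$ and $\varepsilon_i=\xi_i-E_i^*f_*(X_i)$. For $u\in\HH$, the product $\langle\xi_i,u\rangle_\HH$ equals $Y_iu(X_i)$ under (R) and $u(X_i,Y_i)$ under (C). Given the covariates, the $\varepsilon_i$ are therefore independent and centred, with covariance operators at most $BE_i^*E_i$.

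\emph{Step 1: the error at the sample points.} Equip $\YY^{n+1}$ with the norm $|a|^2=n^{-1}\sum_{i=0}^n\|a_i\|_\YY^2$ and let $Eu=(E_iu)_{i=0}^n$, so that $A=E^*E$. The spectrum of $A$ lies in $[0,5/4]$, where $|1-\delta\sigma|\leq e^{-\delta\sigma}$. On this interval, for $0\leq s\leq t$,
\[
\sigma(1-\delta\sigma)^{2s}\leq\frac{2}{\delta(s+1)}\qquad\text{and}\qquad(\sigma g_s(\sigma))^2\leq\min\{2,n\sigma\}^2\leq\frac{6\sigma}{\sigma+1/n}.
\]
Let $F_s=g_s(A)\,n^{-1}\sum_{i=0}^n\xi_i$ be the iteration run on all $n+1$ observations, and let $\mathbf f=(f_*(X_i))_{i=0}^n$. Its error $e_s=(e_{s,i})_{i=0}^n=EF_s-\mathbf f$ is
\[
e_s=-(1-\delta EE^*)^s(\mathbf f-Ef)-E(1-\delta A)^sf+Eg_s(A)\frac1n\sum_{i=0}^n\varepsilon_i.
\]
The conditional second moment of the last term is at most $(B/n)\Tr[A^2g_s(A)^2]\leq6B\hN/n$. By exchangeability, $\E\|e_{s,0}\|_\YY^2=\frac n{n+1}\E|e_s|^2$. Thus
\begin{equation}
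\label{eq insample}
\left(\E\|e_{s,0}\|_\YY^2\right)^{1/2}\leq\|f-f_*\|_Z+\sqrt{\frac{2}{\delta(s+1)}}\,\|f\|_\HH+\sqrt{\frac{6B\,\E\hN}{n}}.
\end{equation}

\emph{Step 2: removing one observation.} The two iterations satisfy
\[
F_{s+1}-\hat f_{s+1}=(1-\delta\hat\LS)(F_s-\hat f_s)+\frac\delta n(\varepsilon_0-E_0^*e_{s,0}).
\]
Solving this recursion and applying $E_0$, we get
\begin{equation}
\label{eq loo}
\hat f_t(X_0)-f_*(X_0)=e_{t,0}-\frac1nE_0g_t(\hat\LS)\varepsilon_0+\frac\delta n\sum_{s<t}E_0(1-\delta\hat\LS)^{t-1-s}E_0^*e_{s,0}.
\end{equation}
The operator $M=n^{-1}E_0g_t(\hat\LS)E_0^*$ satisfies $0\leq M\leq1$, so the conditional second moment of the middle term is at most $B\,\Tr M^2\leq B\,\Tr M$. Since $A+1/n\leq2(\hat\LS+1/n)$, we have
\[
g_t(\hat\LS)\leq2(\hat\LS+1/n)^{-1}\leq4(A+1/n)^{-1}.
\]
Exchangeability then gives $\E\,\Tr M\leq4\,\E\hN/(n+1)$. The operators in the last sum of \eqref{eq loo} have norm at most one. We conclude by Minkowski's inequality and \eqref{eq insample}, using $\delta t\leq n\leq\delta(t+1)$ and
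\[
\frac\delta n\sum_{s<t}\sqrt{\frac2{\delta(s+1)}}\leq\frac{2\sqrt{2\delta t}}{n}\leq\frac3{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem geometry}]
For $U\subset\R^d$, let $W(U)=\sum_{i:x_i\in U}\sum_{j\neq i}w_{ij}^2$. We also use a second grid, whose cubes have diameter one and are called cells.

\emph{Step 1: a local bound.} Let $m_i$ be the number of indices $j$, including $i$, with $x_j\in\Ball(x_i,1)$, and let
\[
\alpha_i=\max_j\left\{\log\frac{m_j}{m_i}-\frac{|x_j-x_i|^2}{4}\right\}\geq0.
\]
Take $x_l\in\Ball(x_i,1)$. A cell containing a point $x_j$ contains at most $m_j\leq m_ie^{\alpha_i+|x_j-x_i|^2/4}$ points, all at distance at least $|x_j-x_i|-2$ from $x_l$. Summing over cells gives $D_l\leq Cm_ie^{\alpha_i}$. If $m_i\geq2$, the ball $\Ball(x_i,1)$ contains at least $m_i^2/2$ ordered pairs of distinct indices, each with kernel value at least $e^{-2}$. Hence
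\begin{equation}
\label{eq local}
W(\Ball(x_i,1))\geq ce^{-2\alpha_i}\qquad\text{whenever }m_i\geq2.
\end{equation}

\emph{Step 2: an ascent from each cube.} In each of the $N$ cubes, choose a non-isolated point $z=x_{i_0}$, so that $m_{i_0}\geq2$. As long as $x_{i_k}\in\Ball(z,9\rho)$ and $\alpha_{i_k}>0$, let $i_{k+1}$ attain the maximum that defines $\alpha_{i_k}$. This step has length $\ell_k=|x_{i_{k+1}}-x_{i_k}|$ and rise
\[
\Delta_k=\log\frac{m_{i_{k+1}}}{m_{i_k}}=\alpha_{i_k}+\frac{\ell_k^2}4>0.
\]
The counts increase strictly, so the path is finite. Let $\Delta=\sum_k\Delta_k$. We claim that
\begin{equation}
\label{eq alternative}
W(\Ball(z,10\rho))\geq c\qquad\text{or}\qquad\sum_{l=0}^n\exp\left(-L-\frac{(|x_l-z|-10\rho)_+^2}{8}\right)\geq1.
\end{equation}

If the path ends inside $\Ball(z,9\rho)$, its last point has $\alpha_i=0$, and \eqref{eq local} gives the first alternative.

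Suppose that it leaves the ball and that $\Delta>2L$. Its last step has length at most $2\sqrt\Delta$, and its last point has at least $e^\Delta$ points within distance one. These points lie within distance $10\rho+2\sqrt\Delta$ of $z$, so the sum in \eqref{eq alternative} is at least $e^{\Delta-L-\Delta/2}\geq1$.

Suppose finally that it leaves the ball and that $\Delta\leq2L$. Call step $k$ slow if $\Delta_k<\frac14\log L$ and fast otherwise. Since $\ell_k\leq2\sqrt{\Delta_k}$, a slow step has length at most $\sqrt{\log L}$ and a fast step has length at most $4\Delta_k/\sqrt{\log L}$. The fast steps thus have total length at most $8\rho$. To each step, attach the interval between the distances of its two ends from $z$. These intervals cover $[0,9\rho]$, so those of the slow steps cover a set of measure at least $\rho$. Choose a maximal family of slow steps whose starting distances from $z$ differ pairwise by more than two, and let $K$ be its size. Every slow interval lies within $2+\sqrt{\log L}\leq3\sqrt{\log L}$ of a chosen distance. Hence $\rho\leq6K\sqrt{\log L}$, that is, $K\geq L/(6\log L)$. The unit balls around the chosen starting points are disjoint and lie in $\Ball(z,10\rho)$. By \eqref{eq local}, each contributes at least $cL^{-1/2}$, so $W(\Ball(z,10\rho))\geq c\sqrt L/\log L\geq c$. This proves \eqref{eq alternative}.

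The $N$ starting points lie in distinct cubes of side $\rho\geq1$. The balls $\Ball(z,10\rho)$ therefore overlap at most $C$ times, and $\sum_z\exp(-(|x_l-z|-10\rho)_+^2/8)\leq C$ for every $l$. Summing \eqref{eq alternative} over $z$ gives $N\leq C(W+ne^{-L})$.

\emph{Step 3: isolated points and a fixed ball.} For $i\in\II$, let $\beta_i(x)=\exp((r_i^2-|x_i-x|^2)/2)$. We show that for every ball $\Ball(z,s)$ with $s\geq1$, there is a set $\mathcal E\subset\II$ of at most $Cs^d$ indices such that
\begin{equation}
\label{eq cones}
\sum_{i\in\II\setminus\mathcal E}\ \sup_{x\in\Ball(z,s)}\beta_i(x)\leq Ce^{-4s^2}.
\end{equation}
Cover $\R^d$ by at most $C$ cones with apex $z$, such that two directions in the same cone make an angle of at most $\pi/6$. Put in $\mathcal E$ the isolated points within distance $8s$ of $z$ and, in each cone, one of the remaining isolated points that is closest to $z$. Isolated points are at distance at least one from each other, so $|\mathcal E|\leq Cs^d$.

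Let $i\in\II\setminus\mathcal E$ and $u=x_i-z$. Its cone contains another point $z+u'$ with $8s\leq|u'|\leq|u|$. Thus
\[
r_i^2\leq|u-u'|^2\leq|u|^2-(\sqrt3-1)|u||u'|\leq|u|^2-4s|u|.
\]
For $x\in\Ball(z,s)$, we have $|x_i-x|^2\geq|u|^2-2s|u|$. Hence $\beta_i(x)\leq e^{-s|u|}\leq e^{-4s^2}e^{-|u|/2}$, and summing over the separated points proves \eqref{eq cones}.

\emph{Step 4: counting isolated points.} For $i\in\II$, let $a_i=\sum_{j\in\II\setminus\{i\}}\beta_i(x_j)$ and $b_i=\sum_{j\notin\II}\beta_i(x_j)$. Then $\max_jw_{ij}=1/(a_i+b_i)$. Apply \eqref{eq cones} to $\Ball(x_j,1)$ for each $j\in\II$, and use $\beta_i(x_j)\leq1$ for the exceptional indices $i\neq j$. This gives $\sum_{i\in\II}a_i\leq C_1|\II|$ for a constant $C_1$.

Next, apply \eqref{eq cones} to $N$ balls of radius $\sqrt d\,\rho\geq\sqrt L$ that cover the non-isolated points. Outside a set of at most $C\rho^dN$ indices, the $b_i$ sum to at most $Cne^{-L}$. By Markov's inequality, at least $|\II|/2-C\rho^dN-Cne^{-L}$ indices satisfy both $a_i\leq2C_1$ and $b_i\leq1$. Each of them contributes at least $(2C_1+1)^{-2}$ to $W$. So $|\II|\leq C(W+\rho^dN+ne^{-L})$, and Step 2 completes the proof.
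\end{proof}

\begin{proof}[Proof of Lemma \ref{lem dimension}]
For a set of indices $G$, let $\Sigma_G=\sum_{i\in G}E_{X_i}^*E_{X_i}$ and $\hN_G=\Tr[\Sigma_G(\Sigma_G+1)^{-1}]$. Since $(nA+1)^{-1}\leq(\Sigma_G+1)^{-1}$, we have $\hN\leq\sum_G\hN_G$ for every partition of $\{0,\ldots,n\}$.

Consider the Gaussian kernel $k$ with unit bandwidth on $\R^D$, where $D=d+\iota$, and let $J\geq1$. For any centre $z_0$, the functions $e^{-|z-z_0|^2/2}(z-z_0)^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, form an orthonormal basis of its RKHS \cite{SHS}. The squared distance from $k(\cdot,z)$ to the span of those with $|\alpha|\leq p$ is the probability that a Poisson variable of mean $|z-z_0|^2$ exceeds $p$. This is at most $e^{2|z-z_0|^2-p}$. With $p=(2D+1)J$, it is at most $e^{-J}$ on the cube of side $\sqrt J$ centred at $z_0$. Cover a box with sides $\ell_1,\ldots,\ell_D$ by such cubes. We obtain a subspace $V$ of dimension at most $C\prod_l(\ell_l\sqrt J+J)$ that is within squared distance $e^{-J}$ of $k(\cdot,z)$ for every $z$ in the box.

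Under (R), $E_x^*E_x=k_X(\cdot,x)\otimes k_X(\cdot,x)$. Under (C), $E_x^*E_x$ is the average over $u\in[0,1]$ of the analogous rank-one operator of $k_Xk_Y$ at $(x,u)$, and $k_Xk_Y$ is a Gaussian kernel multiplied by a factor at most $v$. Suppose that the points of $G$ lie in a cube whose side is $\ell$ times the bandwidth of $k_X$. We bound $\Sigma_G(\Sigma_G+1)^{-1}$ by the identity on $V$ and by $\Sigma_G$ on $V^\perp$, and find
\begin{equation}
\label{eq box}
\hN_G\leq C(\ell\sqrt J+J)^d\,vJ^\iota+|G|ve^{-J}.
\end{equation}

Now let $G$ be the set of non-isolated points in one of the $N$ cubes of side $\rho$. Then $\ell=8\sqrt d\,L\rho$, and the choice $J=\max\{L,\log|G|\}$ gives
\[
\hN_G\leq CvL^\iota\Lambda(L)(J/L)^{d+1}\leq CvL^\iota\Lambda(L)e^{J-L}\leq CvL^\iota\Lambda(L)(1+|G|e^{-L}).
\]
For the isolated points, \eqref{eq basic} gives $\hN_\II\leq v|\II|$. Summing these bounds and applying Lemma~\ref{lem geometry} proves the result.
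\end{proof}

\begin{proof}[Proof of Lemma \ref{lem approx}]
In this proof, $\|\cdot\|$ is the norm of $\HH_Y$ or of its complexification, and $s=2\sqrt L$.

\emph{Step 1: a holomorphic version of NW.} For $a\in\R^d$, let $f_a$ be NW computed only from the observations $1\leq j\leq n$ with $|X_j-a|\leq2s$. Let $\OO$ be the bounded set of those $a$ for which there is such an observation. Extend the Gaussian kernel holomorphically and evaluate $f_a$ at $x+\mathrm iy$. Up to a factor that does not depend on $j$, the weight of $X_j$ is
\[
e^{-|x-X_j|^2/2}\,e^{\mathrm i\langle y,X_j-a\rangle}.
\]
If $|y|<1/(2s)$, all the phases lie in $[-1,1]$, so the sum of the weights has modulus at least $\cos1>1/2$ times the sum of their moduli. Hence $f_a$ is holomorphic on this tube, and $\|f_a\|\leq2\sqrt v$ there. Let $\gamma$ be the standard Gaussian density and set
\[
G(z)=\int_\OO\gamma(z-a)f_a(z)\,\mathrm da.
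\]
Since $|\gamma(x+\mathrm iy)|=e^{|y|^2/2}\gamma(x)$, the function $G$ is holomorphic on the same tube and
\begin{equation}
\label{eq tube}
\|G(x+\mathrm iy)\|\leq4\sqrt v\int_\OO\gamma(x-a)\,\mathrm da.
\end{equation}
The last integral is at most one, decays rapidly in $x$ and integrates to the volume $|\OO|$. Shifting the contour shows that $G(\cdot+\mathrm iy)$ has Fourier transform $e^{-\langle\omega,y\rangle}\mathcal FG(\omega)$. Let $\mathcal V$ consist of the $2d$ vectors of length $1/(4s)$ along the coordinate axes. Plancherel's identity, summed over $y\in\mathcal V$, yields
\begin{equation}
\label{eq decay}
\int\|\mathcal FG(\omega)\|^2e^{|\omega|_\infty/(2s)}\,\mathrm d\omega\leq Cv|\OO|.
\end{equation}

\emph{Step 2: $G$ is close to NW.} We always have $\|G(X_0)-\NW(X_0)\|\leq2\sqrt v$. Let $\tau_i$ be the sum of the weights $w_{ij}$ with $|X_j-X_i|>s$. If $0\notin\II$ and $|a-X_0|\leq s$, then $a\in\OO$ and $f_a$ uses every observation within distance $s$ of $X_0$. In that case, $\|f_a(X_0)-\NW(X_0)\|\leq2\sqrt v\,\tau_0$. The mass of $\gamma$ outside $\Ball(0,s)$ is at most $Ce^{-s^2/4}=Ce^{-L}$. Therefore
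\[
\|G(X_0)-\NW(X_0)\|^2\leq Cv\left(1_{\{0\in\II\}}+\tau_01_{\{0\notin\II\}}+e^{-L}\right).
\]
If a non-isolated point $X_i$ lies in a cell of diameter one containing $m$ points, then $D_i\geq e^{-1/2}\max\{1,m-1\}\geq m/4$. For a fixed $j$, the weights $w_{ij}$ with $i\notin\II$ and $|X_i-X_j|>s$ can thus be summed cell by cell, and their sum is at most $Ce^{-s^2/4}$. So $\sum_{i\notin\II}\tau_i\leq Cne^{-L}$. By exchangeability and \eqref{eq basic},
\begin{equation}
\label{eq close}
\E\|G-\NW\|_Z^2\leq Cv\left(\frac{\E|\II|}{n}+e^{-L}\right).
\end{equation}

\emph{Step 3: frequency truncation.} Fix a smooth even function $\zeta:\R^d\to[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Define $\tilde f$ by $\mathcal F\tilde f(\omega)=\zeta(\omega/(8sL))\mathcal FG(\omega)$. Then
\[
G-\tilde f=\psi*\sum_{y\in\mathcal V}G(\cdot+\mathrm iy),\qquad\text{where}\quad\mathcal F\psi(\omega)=\Psi\left(\frac\omega{4s}\right),\quad\Psi(\xi)=\frac{1-\zeta(\xi/(2L))}{2\sum_l\cosh\xi_l}.
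\]
The function $\Psi$ and its derivatives up to order $d$ vanish for $|\xi|_\infty<2L$ and are bounded by $Ce^{-|\xi|_\infty}$. Dilating $\mathcal F\psi$ does not change $\|\psi\|_{L^1}$, so the Cauchy--Schwarz inequality and Plancherel's identity give $\|\psi\|_{L^1}\leq C\sum_{|\alpha|\leq d}\|\partial^\alpha\Psi\|_{L^2}\leq Ce^{-L}$. With \eqref{eq tube}, we obtain
\begin{equation}
\label{eq sup}
\sup_x\|G(x)-\tilde f(x)\|\leq C\sqrt v\,e^{-L}.
\end{equation}
Let $\eta=1/(8\sqrt d\,L)$ be the bandwidth of $k_X$. On the support of $\mathcal F\tilde f$, we have $|\omega|_\infty\leq16sL$ and hence $\eta^2|\omega|^2/2\leq s|\omega|_\infty/(8L)=|\omega|_\infty/(2s)$. The Fourier expression of the Gaussian RKHS norm and \eqref{eq decay} give
\begin{equation}
\label{eq norm}
\|\tilde f\|_\HH^2=(2\pi)^{-3d/2}\eta^{-d}\int\|\mathcal F\tilde f(\omega)\|^2e^{\eta^2|\omega|^2/2}\,\mathrm d\omega\leq CvL^d|\OO|.
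\end{equation}
Finally, $s\leq2\rho$, so Lemma~\ref{lem geometry} implies
\[
|\OO|\leq C(\rho^dN+L^{d/2}|\II|)\leq CL^{d/2}\rho^d(W+ne^{-L}).
\]
The result follows from \eqref{eq close}, \eqref{eq sup}, \eqref{eq norm} and the bound on $|\II|$ in Lemma~\ref{lem geometry}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo upper}]
After dividing the $l$-th coordinate of $X$ by $h_l$, we may assume that $h=\one$. We first check that
\begin{equation}
\label{eq noise}
\E\left[\|\phi(Y)-\E[\phi(Y)|X]\|_\YY^2\,\middle|\,X\right]\geq cv.
\end{equation}
Under (R), this is assumed. Under (C), the left-hand side is $\frac12\E[\|\phi(Y)-\phi(Y')\|_\YY^2|X]$ for a conditionally independent copy $Y'$, and $|Y-Y'|\geq1/(4B)$ with conditional probability at least $1/2$. Let $y<y'$ in $[0,1]$ with $\Delta=y'-y\geq1/(4B)$. For $u\in[y,y+\Delta h_Y/4]$, we have $k_Y(u,y)\geq c/h_Y$ and $k_Y(u,y')\leq e^{-\Delta^2/4}k_Y(u,y)$. So $\|\phi(y)-\phi(y')\|_\YY^2\geq c/h_Y$, which proves \eqref{eq noise}.

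Conditioning on the covariates, and then using exchangeability and $\sum_jw_{0j}^2\geq1/n$, we deduce that
\begin{equation}
\label{eq NWvar}
\Risk(\NW)\geq cv\,\E\sum_{j=1}^nw_{0j}^2=\frac{cv\,\E W}{n+1}\geq\frac{cv}{n}.
\end{equation}
Lemma~\ref{lem oracle} holds for every $f\in\HH$, so we may average it over the law of $\tilde f$. Since $\E\|\tilde f-f_*\|_Z^2\leq2\Risk(\NW)+2\E\|\tilde f-\NW\|_Z^2$, Lemmas~\ref{lem dimension} and~\ref{lem approx} give
\[
\Risk(\hat f_t)\leq C\,\Risk(\NW)+CvL^\iota\Lambda(L)\left(\frac{\E W}n+e^{-L}\right).
\]
Both statements of the theorem now follow from \eqref{eq NWvar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo lower}]
Let $L=\log n$ be large. All terms $o(1)$ depend only on $n$ and $d$.

\emph{Step 1: the distribution.} Set
\[
r=\frac{\sqrt L}2,\qquad\mathbf e=\frac{\one}{\sqrt d},\qquad\theta=\sqrt{2\log L},\qquad\rho_1=\frac{L}{16d\theta},
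\]
and let $p(z)=ae^{-\theta|z|}$ be a probability density on $[-\rho_1,\rho_1]$. For large $n$, we have $1\leq a\leq\theta$. The law $\mu$ has three parts:
\begin{itemize}
\item two atoms at $\pm r\mathbf e$, each of mass $n^{-1/4}$;
\item the constant density $n^{-3/4}$ on $\Ball(0,1)$;
\item the remaining mass, which is at least $1/2$, with density proportional to $\prod_lp(x_l-n)$ on the cube $Q=n\one+[-\rho_1,\rho_1]^d$.
\end{itemize}
The density of $\mu$ on $Q$ is at least $e^{-d\theta\rho_1}/2=n^{-1/16}/2$. Let $F(x)=\frac12\tanh(r\langle\mathbf e,x\rangle)$. We take $f_*=F$ on the first two parts, $f_*=0$ on $Q$, and $Y=f_*(X)\pm1/2$ with an independent fair sign.

\emph{Step 2: the risk of NW.} Let $D(x)=\E k_\one(x,X)$ and $\bar f(x)=\E[k_\one(x,X)Y]/D(x)$. Since $k_\one^2\leq k_\one$, Chebyshev's inequality shows that $n^{-1}\sum_ik_\one(x,X_i)<D(x)/2$ has probability at most $4/(nD(x))$. Outside this event, $|\NW(x)-\bar f(x)|$ is at most $2/D(x)$ times the modulus of the centred average $n^{-1}\sum_ik_\one(x,X_i)(Y_i-\bar f(x))$, whose variance is at most $4D(x)/n$. Hence $\E(\NW(x)-\bar f(x))^2\leq32/(nD(x))$ and
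\begin{equation}
\label{eq NWupper}
\Risk(\NW)\leq2\|\bar f-f_*\|_Z^2+\frac{64}n\int\frac{\mathrm d\mu}{D}.
\end{equation}

The atoms contribute at most $2$ to the integral. On $\Ball(0,1)$, they give $D\geq n^{-1/4}e^{-(r+1)^2/2}=n^{-3/8-o(1)}$, so the ball contributes $o(1)$. The cube contributes at most $(\int p/D_1)^d$, where $D_1(z)=\int e^{-(z-z')^2/2}p(z')\,\mathrm dz'$. By the symmetry of $p$,
\[
D_1(z)\geq e^{-z^2/2}\int e^{-z'^2/2}p(z')\,\mathrm dz'\geq\frac12e^{-z^2/2},
\]
so $p(z)/D_1(z)\leq2\theta e^{-\theta|z|/2}$ for $|z|\leq\theta$. For $\theta\leq|z|\leq\rho_1$, we have
\[
D_1(z)\geq p(z)\int_{\theta-1}^\theta e^{\theta u-u^2/2}\,\mathrm du\geq p(z)e^{(\theta^2-1)/2}\geq\frac L2p(z).
\]
Thus $\int p/D_1\leq8+4\rho_1/L\leq9$, and the integral in \eqref{eq NWupper} is bounded by $C$.

We turn to the bias. The kernel between $Q$ and the other two parts is at most $e^{-n}$. On $Q$, this gives $\bar f^2\leq|\bar f|\leq e^{-n}/D$, whose integral is at most $Ce^{-n}$. The weighted average of $f_*$ over the two atoms alone is $\tanh(r^2)F(x)$, which is within $n^{-1/2}$ of $F(x)$. The rest of $\mu$ carries a share of the weights that is at most $Cn^{-1/2}$ when $x$ is an atom, and at most $n^{-3/8+o(1)}$ when $x\in\Ball(0,1)$. Therefore $\|\bar f-f_*\|_Z^2\leq C/n+n^{-3/2+o(1)}$. This proves part 1.

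\emph{Step 3: a small risk forces high frequencies.} Fix a kernel with a monotone spectral density $S$, and let $T=\delta t\leq n$. The bounds in parts 2 and 3 are smaller than $n^{-7/8}$, so we may assume that $\Risk(\hat f_t)\leq n^{-7/8}$. Let $u=\E\hat f_t\in\HH$. Since $\sigma g_t(\sigma)^2\leq T$, the conditional mean of $\hat f_t$ given the covariates has squared norm at most $Tn^{-1}\sum_if_*(X_i)^2$. Jensen's inequality gives
\begin{equation}
\label{eq u}
\|u\|_\infty^2\leq\|u\|_\HH^2\leq Tn^{-1/4}\qquad\text{and}\qquad\int_{\Ball(0,1)}(u-F)^2\,\mathrm dx\leq n^{-1/8}.
\end{equation}
Let $\Omega=L^{3/2}/(64\pi\sqrt d)$ and $w=L^{-3/4}$. Let $\gamma_w$ be the centred Gaussian density on $\R^d$ with variance $w^2$ in each direction, and define the test function
\[
\chi(x)=-\partial_{\mathbf e}\left[\gamma_w(x)e^{2\mathrm i\Omega\langle\one,x\rangle}\right],\qquad\text{for which}\quad|\mathcal F\chi(\omega)|=|\langle\mathbf e,\omega\rangle|\,e^{-w^2|\omega-2\Omega\one|^2/2}.
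\]
We have $\|\chi\|_{L^2}\leq n^{o(1)}$. Both $w^{-2}$ and $w^2\Omega^2$ are of order $L^{3/2}$. For large $n$, this implies that $\int_{|x|>1}|\chi|\leq n^{-3}$, and that $|\mathcal F\chi(\omega)|^2\leq n^{-3}$ when $|\omega-2\Omega\one|_\infty>\Omega$.

The derivative $\partial_{\mathbf e}F$ is the logistic density $z\mapsto r/(2\cosh^2(rz))$ evaluated at $\langle\mathbf e,x\rangle$. This density has characteristic function
\[
\varphi(\xi)=\frac{\pi\xi/(2r)}{\sinh(\pi\xi/(2r))}\geq e^{-\pi|\xi|/(2r)}.
\]
We integrate by parts, integrate out the directions orthogonal to $\mathbf e$ and apply Fourier inversion to the Gaussian factor. Keeping only $\xi\in[-1,0]$ in the resulting integral, we get
\[
\int F\chi\,\mathrm dx=\frac1{2\pi}\int_\R e^{-w^2\xi^2/2}\varphi(2\sqrt d\,\Omega+\xi)\,\mathrm d\xi\geq ce^{-\pi\sqrt d\,\Omega/r}=cn^{-1/32}.
\]
By \eqref{eq u}, $|\int(u-F)\chi|\leq n^{-1/16+o(1)}$, so $|\int u\chi|\geq cn^{-1/32}$. On the other hand, $S(\omega)\leq S(\Omega\one)$ when $|\omega-2\Omega\one|_\infty\leq\Omega$. The reproducing property and $\int S\leq1$ then give
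\[
\left|\int u\chi\,\mathrm dx\right|^2\leq\|u\|_\HH^2\int S|\mathcal F\chi|^2\,\mathrm d\omega\leq Tn^{-1/4}\left(S(\Omega\one)n^{o(1)}+n^{-3}\right).
\]
Comparing the two bounds yields
\begin{equation}
\label{eq frequency}
TS(\Omega\one)\geq n^{3/16-o(1)}.
\end{equation}

\emph{Step 4: high frequencies give many large eigenvalues.} For part 2, let $\Omega'=\Omega$. For part 3, let $\Omega'=n^{1/(32\beta)}\Omega$. In both cases, $S(\Omega'\one)\geq n^{-1/16}S(\Omega\one)$. Consider the span of the functions
\[
\prod_{l=1}^d\sin\frac{\pi j_l(x_l-n+\rho_1)}{2\rho_1},\qquad1\leq j_l\leq\frac{\rho_1\Omega'}{\pi\sqrt d},
\]
on $Q$, extended by zero. Its dimension $M$ satisfies $M\geq c\Lambda_n(\Omega'/\Omega)^d$. Every $b$ in this span satisfies $\|\nabla b\|_{L^2}\leq\Omega'\|b\|_{L^2}/2$, so at least three quarters of $\int|\mathcal Fb|^2$ comes from $|\omega|\leq\Omega'$. By the monotonicity of $S$,
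\[
\iint k_X(x,x')b(x)b(x')\,\mathrm dx\,\mathrm dx'=\int S|\mathcal Fb|^2\,\mathrm d\omega\geq2S(\Omega'\one)\|b\|_{L^2}^2.
\]
Dividing $b$ by the density of $\mu$ on $Q$ gives a function whose squared norm in $L^2(\mu)$ is at most $2n^{1/16}\|b\|_{L^2}^2$. The operator $\LS=\E\hat\LS$ has the same nonzero eigenvalues as the integral operator of $k_X$ on $L^2(\mu)$. By the min-max principle, its $M$-th largest eigenvalue satisfies $\sigma_M\geq n^{-1/16}S(\Omega'\one)$. Setting $\lambda=\sigma_M/5$ and using \eqref{eq frequency}, we obtain
\begin{equation}
\label{eq lambda}
n\lambda\geq T\lambda\geq n^{1/16-o(1)}.
\end{equation}

\emph{Step 5: large eigenvalues give variance.} We use Bernstein's inequality for operators in the form given in the appendix of \cite{Fischer}. Let $\Xi_i$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators with $\|\Xi_i\|\leq K$ and $\E\Xi_i^2\leq V$ for a trace-class operator $V$, and let $\ell=\log(2e\,\Tr V/\|V\|)$. Then, with probability at least $1/2$ and for an absolute constant $C$,
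\[
\left\|\frac1n\sum_{i=1}^n\Xi_i-\E\Xi_1\right\|\leq C\left(\frac{K\ell}n+\sqrt{\frac{\|V\|\ell}n}\right).
\]
Take $\Xi_i=(\LS+\lambda)^{-1/2}E_{X_i}^*E_{X_i}(\LS+\lambda)^{-1/2}$, $K=1/\lambda$ and $V=\lambda^{-1}\LS(\LS+\lambda)^{-1}$. We have $1/(2\lambda)\leq\|V\|\leq1/\lambda$ and $\Tr V\leq\lambda^{-2}$. By \eqref{eq lambda}, the right-hand side is $o(1)$. So, with probability at least $1/2$,
\[
-\tfrac12(\LS+\lambda)\leq\hat\LS-\LS\leq\tfrac12(\LS+\lambda).
\]
On this event, the $M$ largest eigenvalues of $\hat\LS$ satisfy $\hat\sigma_j\geq(\sigma_M-\lambda)/2=2\lambda\geq1/T$, which gives $\hat\sigma_jg_t(\hat\sigma_j)\geq1-e^{-1}\geq1/2$. Their unit eigenvectors $\hat e_j$ satisfy
\[
\langle\LS\hat e_j,\hat e_j\rangle_\HH\geq\tfrac23(\hat\sigma_j-\lambda/2)\geq\hat\sigma_j/2.
\]
Keeping only the variance of $\hat f_t$ given the covariates, we conclude that
\[
\Risk(\hat f_t)\geq\frac1{4n}\,\E\,\Tr\left[\LS\hat\LS g_t(\hat\LS)^2\right]\geq\frac{M}{64n}\geq\frac{c\Lambda_n}{n}\left(\frac{\Omega'}{\Omega}\right)^d.
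\]
This proves part 2. It also proves part 3, because $c\Lambda_n\geq1$ for large $n$.
\end{proof}

\end{document}
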